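# Polyhedral norms versus ℓ_p-norms: a short proof of the tight bounds and the best parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Gotoh and Uryasev found the tight bounds between the $\ell_p$-norm on $\mathbb R^n$ and four families of polyhedral norms: the CVaR norm, the deltoidal norm, and their duals. For $1<p<\infty$ they also found the best parameter of each family. This paper gives a short, self-contained proof of these results and corrects one misprinted optimal value. The bounds are instances of a classical inequality for ordered weighted norms. After a rescaling, the ratio of the bounds is the $\ell_q$-norm of the weight vector, where $1/p+1/q=1$, and the best parameters follow from one tangent inequality.

We also prove a comparison of the two pairs of families, for which the original evidence was numerical. For $n\ge3$ and $1<p<\infty$, at the best parameters, one member of the deltoidal pair is strictly closer to the $\ell_p$-norm than both members of the CVaR pair. The deltoidal norm itself is better than the CVaR norm when $n\geq3$ and $1<p\le2$, but it is worse for each fixed $n\ge3$ once $p$ is large.

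**Keywords** $\ell_p$-norm · CVaR norm · Deltoidal norm · Ordered weighted norm · Majorization

**Mathematics Subject Classification** 26D15 · 52A21 · 90C05

## 1 Introduction

The $\ell_1$- and $\ell_\infty$-norms can be minimized by linear programming, which makes them convenient substitutes for other $\ell_p$-norms. In high dimension, however, they can be poor approximations. Two one-parameter families interpolate between them and remain LP-representable. One is the *CVaR norm* [7], also called the D-norm [2], which sums the largest absolute components of a vector. The other is the convex combination of the $\ell_1$- and $\ell_\infty$-norms, named the *deltoidal norm* in [4].

If $L\le\|x\|/\|x\|_p\le U$ holds for all $x\ne0$ and both bounds are tight, then $U/L$ measures the *proximity* of the norm $\|\cdot\|$ to the $\ell_p$-norm. Smaller values are better. Gotoh and Uryasev [4] address the following questions.

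**Q.1.** What are $L$ and $U$ for the two families and their duals, and which parameter minimizes $U/L$?

**Q.2.** Which pair of families has the smaller minimum?

Their main result is the answer to Q.1. It consists of the tight bounds [4, Propositions 1, 2, 5] and the best parameters [4, Propositions 3, 6]. The proof solves eight extremal problems, two for each family, by examining vertices and KKT points. It then differentiates $U/L$ piece by piece and analyzes the breakpoints. We know of no other proof of the complete result. Their answer to Q.2 is drawn from plots and a table.

Several ingredients of our proof are known. Both families are ordered weighted $\ell_1$-norms, whose vertices and duals are described by Zeng and Figueiredo [9]. The bounds for such norms (Lemma 1) are classical in substance; sharp inequalities of this type for monotone functions appear in Heinig and Maligranda [5]. Combining a tangent inequality with summation by parts is the standard proof of the majorization inequality (see [6]). For $p=2$, the CVaR bounds are due to Bertsimas, Pachamanova and Sim [2], Rhodes [8] studied the best combinations of the $\ell_1$- and $\ell_\infty$-norms, and Barni et al. [1] optimized over all ordered weights. The last two works are surveyed in [3].

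The contribution of this paper is twofold. First, we answer Q.1 in full from two elementary lemmas. The classical lemma replaces the eight extremal problems. The step we believe to be new is the treatment of the best parameters: we rescale the weights so that $L=1$ and compare their partial sums. This gives optimality and uniqueness together, and the ratio $U/L$ is never differentiated. Second, we give a rigorous answer to Q.2 for $n\ge3$ and $1<p<\infty$. This part is an addition and is not needed for the first.

Section 2 states the two lemmas. Sections 3 and 4 treat the CVaR and deltoidal pairs, and Sect. 5 compares them. The proofs are collected in the Appendix, and none of them uses a result of [4].

## 2 Ordered Weighted Norms

Throughout, $n\ge2$ and $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. Let
$$K:=\{x\in\mathbb R^n: x_1\ge\cdots\ge x_n\ge0\},\qquad S_k(x):=x_1+\cdots+x_k,$$
and let $\mathbf 1_k$ be the vector with $k$ ones followed by $n-k$ zeros. For $x\in K$, put $d_k:=x_k-x_{k+1}\ge0$, with $x_{n+1}:=0$. Then
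$$x=\sum_{k=1}^n d_k\mathbf 1_k,\qquad\text{and hence}\qquad y^\top x=\sum_{k=1}^n d_kS_k(y)\quad\text{for all }y\in\mathbb R^n. \tag{1}$$
For $u\ge0$, the power $u^{q-1}$ is taken componentwise.

**Definition 1** For $w\in K$ with $w_1=1$, the ordered weighted norm is
$$\Omega_w(x):=\sum_{i=1}^n w_i|x_{(i)}|,\qquad\text{where } |x_{(1)}|\ge\cdots\ge|x_{(n)}|.$$
Its dual is $\Omega_w^*(y):=\max\{y^\top x:\Omega_w(x)\le1\}$.

This is a norm because it is the maximum of $w^\top Qx$ over all signed permutation matrices $Q$.

**Lemma 1** *For $p\in[1,\infty]$ and $x\ne0$,*
$$L(w):=\min_{1\le k\le n}\frac{S_k(w)}{k^{1/p}}\ \le\ \left\{\begin{array}{c}\Omega_w(x)/\|x\|_p\\[2pt] \|x\|_q/\Omega_w^*(x)\end{array}\right\}\ \le\ \|w\|_q=:U(w).$$
*All four bounds are tight.*

We call $v:=w/L(w)$ the *normalized weight*. It satisfies
$$U(w)/L(w)=\|v\|_q,\qquad S_k(v)\ge k^{1/p}\quad(k=1,\dots,n), \tag{2}$$
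with equality at every $k$ that attains the minimum in $L(w)$. Finding the best parameter therefore means finding the shortest normalized weight. The next lemma is the only test we need.

**Lemma 2** *Let $1<q<\infty$, and let $u\neq v$ be nonnegative vectors. If $(v-u)^\top u^{q-1}\ge0$, then $\|v\|_q>\|u\|_q$.*

*Remark 1* No formula for the dual norm is needed below, but (1) provides one. For $x,y\in K$ it gives $y^\top x\le\max_k\{S_k(y)/S_k(w)\}\,w^\top x$, with equality at some $x=\mathbf 1_k$. By the rearrangement inequality,
$$\Omega_w^*(y)=\max_k\frac{|y_{(1)}|+\cdots+|y_{(k)}|}{S_k(w)}.$$
This is [9, Lemma 1], and it contains [4, Proposition 4].

## 3 Approximation by CVaR Norm and Its Dual

### 3.1 Tight Bounds

For $\alpha\in[0,\frac{n-1}n]$, put $\kappa:=n(1-\alpha)\in[1,n]$. The CVaR norm $\langle\!\langle\cdot\rangle\!\rangle_\alpha$ is the ordered weighted norm whose weight has partial sums $S_k=\min\{k,\kappa\}$, namely
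$$w(\kappa)=(\underbrace{1,\dots,1}_{\lfloor\kappa\rfloor},\ \kappa-\lfloor\kappa\rfloor,\ 0,\dots,0).$$
For $\kappa=n$ this is the all-one vector.

**Proposition 1** ([4, Propositions 1, 2]) *For $p\in[1,\infty]$ and $x\ne0$,*
$$\min\{1,\kappa n^{-1/p}\}\ \le\ \left\{\begin{array}{c}\langle\!\langle x\rangle\!\rangle_\alpha/\|x\|_p\\[2pt] \|x\|_q/\langle\!\langle x\rangle\!\rangle^*_\alpha\end{array}\right\}\ \le\ \{\lfloor\kappa\rfloor+(\kappa-\lfloor\kappa\rfloor)^q\}^{1/q}, \tag{3}$$
*where the right-hand side is read as $1$ if $q=\infty$. All the bounds are tight.*

### 3.2 The Best Parameter

Let $f_{n,p}(\kappa)$ be the ratio of the upper bound to the lower bound in (3).

**Proposition 2** ([4, Proposition 3]) *Let $1<p<\infty$ and $\kappa^\star:=n^{1/p}$. The function $f_{n,p}$ is strictly decreasing on $[1,\kappa^\star]$ and strictly increasing on $[\kappa^\star,n]$. Its minimum value is*
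$$F_p:=\{\lfloor\kappa^\star\rfloor+(\kappa^\star-\lfloor\kappa^\star\rfloor)^q\}^{1/q}.$$

Thus the CVaR norm is closest to the $\ell_p$-norm at $\alpha=1-n^{-1/q}$. Exchanging $p$ and $q$ shows that its dual is closest at $\alpha=1-n^{-1/p}$.

## 4 Approximation by Deltoidal Norm and Its Dual

### 4.1 Tight Bounds

For $\lambda\in[0,1]$, the deltoidal norm $(\!(x)\!)_\lambda:=(1-\lambda)\|x\|_1+\lambda\|x\|_\infty$ is the ordered weighted norm with weight $(1,1-\lambda,\dots,1-\lambda)$. Put
$$\gamma_s(\lambda):=\frac{1+(1-\lambda)(s-1)}{s^{1/p}}\quad(s>0),\qquad g_{n,p}(\lambda):=\min_{k=1,\dots,n}\gamma_k(\lambda).$$

**Proposition 3** ([4, Proposition 5]) *For $p\in[1,\infty]$ and $x\ne0$,*
$$g_{n,p}(\lambda)\ \le\ \left\{\begin{array}{c}(\!(x)\!)_\lambda/\|x\|_p\\[2pt] \|x\|_q/(\!(x)\!)^*_\lambda\end{array}\right\}\ \le\ \{1+(n-1)(1-\lambda)^q\}^{1/q}, \tag{4}$$
*where the right-hand side is read as $1$ if $q=\infty$. All the bounds are tight. Moreover, $g_{n,1}=\gamma_n$ and $g_{n,\infty}=1$. For $1<p<\infty$,*
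$$g_{n,p}(\lambda)=\begin{cases}1,&0\le\lambda<\frac{p-1}p,\\[2pt] \min\{\gamma_c(\lambda),\gamma_{c+1}(\lambda)\},&\frac{p-1}p\le\lambda<\frac{(p-1)n}{(p-1)n+1},\\[2pt] \gamma_n(\lambda),&\frac{(p-1)n}{(p-1)n+1}\le\lambda\le1,\end{cases} \tag{5}$$
*where $c:=\big\lfloor\frac{\lambda}{(p-1)(1-\lambda)}\big\rfloor$.*

### 4.2 The Best Parameter

Let $1<p<\infty$, and let $h_{n,p}(\lambda)$ be the ratio of the upper bound to the lower bound in (4). The line through $(k,k^{1/p})$ and $(k+1,(k+1)^{1/p})$ is $s\mapsto a_k+b_k(s-1)$, where
$$b_k:=(k+1)^{1/p}-k^{1/p},\qquad a_k:=k^{1/p}-(k-1)b_k.$$
Strict concavity of $s^{1/p}$ gives $0<b_k<a_k$. Define
$$\hat\lambda_k:=1-\frac{b_k}{a_k}\in(0,1),\qquad \mu_k:=1-\Big(\frac{k-1}{n-1}\Big)^{p-1}.$$

**Proposition 4** ([4, Proposition 6]) *Let $1<p<\infty$. The function $h_{n,p}$ is quasiconvex on $[0,1]$. At least one of the following cases occurs. In either case, $\lambda^\star$ is the unique minimizer of $h_{n,p}$ and $H_p$ is the minimum value.*

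[*Case 1: $\hat\lambda_{k-1}\le\mu_k\le\hat\lambda_k$ for some $k\in\{2,\dots,n-1\}$*]
$$\lambda^\star=\mu_k,\qquad H_p=k^{1/p}\Big\{1+(n-1)\Big(\frac{k-1}{n-1}\Big)^p\Big\}^{-1/p}.$$

[*Case 2: $\mu_{k+1}\le\hat\lambda_k\le\mu_k$ for some $k\in\{1,\dots,n-1\}$*]
$$\lambda^\star=\hat\lambda_k,\qquad H_p=\{a_k^q+(n-1)b_k^q\}^{1/q}.$$

*Remark 2* The Case 2 value printed in [4] has $a_k-b_k$ in place of $b_k$. This is a misprint. For $n=p=2$ the printed formula gives $1.1589$, whereas ours gives $1.0824$, in agreement with [4, Table 1]. Also, [4] allows $k=1$ in Case 1, but this cannot occur because $\mu_1=1>\hat\lambda_1$.

## 5 Comparison of the Two Pairs

At their best parameters, the CVaR norm, its dual, the deltoidal norm and its dual have proximities $F_p$, $F_q$, $H_p$ and $H_q$ to the $\ell_p$-norm, respectively. For $n=2$ the CVaR and deltoidal families coincide, so we take $n\ge3$.

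**Proposition 5** *Let $n\ge3$ and $1<p<\infty$.*

*(a) If $p\le2$, then $H_p<\min\{F_p,F_q\}$. Consequently, $\min\{H_p,H_q\}<\min\{F_p,F_q\}$ for every $p\in(1,\infty)$.*

*(b) For fixed $p$, we have $H_p<F_p$ for all sufficiently large $n$.*

*(c) For fixed $n$, we have $H_p>F_p$ for all sufficiently large $p$.*

Part (a) confirms the conclusion of [4] that the deltoidal pair is the better pair. Part (c) shows that the inequality $H_p<F_p$, inferred from plots in [4, Sect. 3.2], needs a restriction on $n$ and $p$.

*Example 1* For $n=3$ and $p=10$, Case 2 holds with $k=2$. Propositions 2 and 4 give $F_p\approx1.0819$ and $H_p\approx1.0836$.

## 6 Concluding Remarks

The two questions have the following answers.

**Q.1** *What are the tight bounds and the best parameters?*

**A.** The bounds are $\min_kS_k(w)/k^{1/p}$ and $\|w\|_q$. For $1<p<\infty$, the best parameter gives the shortest multiple of a weight in the family whose partial sums stay above the points $(k,k^{1/p})$. Propositions 2 and 4 identify it.

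**Q.2** *Which pair is better?*

**A.** For $n\ge3$ and $1<p<\infty$, the deltoidal pair is better, provided that the primal norm is used for $p\le2$ and the dual norm for $p\ge2$.

We have not determined the exact set of $(n,p)$ with $p>2$ on which $H_p<F_p$.

## Appendix: Proofs

### Proof of Lemma 1

Write $L=L(w)$ and $U=U(w)$. For the primal bounds we may assume $x\in K$. The triangle inequality, (1) and Hölder's inequality give
$$L\|x\|_p\le\sum_kd_k\,Lk^{1/p}\le\sum_kd_kS_k(w)=w^\top x\le U\|x\|_p .$$
The lower bound is attained at $x=\mathbf 1_k$ for a minimizing $k$. The upper bound is attained at $x=w^{q-1}\in K$ if $1<p<\infty$, at $\mathbf 1_1$ if $p=1$, and at $\mathbf 1_n$ if $p=\infty$.

Taking duals reverses inequalities between norms, and taking them twice returns the original norms. Hence, for $A,B>0$,
$$A\|\cdot\|_p\le\Omega_w\le B\|\cdot\|_p\quad\Longleftrightarrow\quad A\,\Omega_w^*\le\|\cdot\|_q\le B\,\Omega_w^*.$$
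The dual ratio therefore has the same best constants, and they are attained by compactness. □

### Proof of Lemma 2

Strict convexity of $t^q$ gives $v_i^q\ge u_i^q+qu_i^{q-1}(v_i-u_i)$, with strict inequality when $v_i\ne u_i$. Sum over $i$. □

### Proof of Proposition 1

Apply Lemma 1. The upper bound is $\|w(\kappa)\|_q$, and the lower bound is
$$\min_k\min\{k^{1/q},\kappa k^{-1/p}\}=\min\{1,\kappa n^{-1/p}\}.\qquad\square$$

### Proof of Proposition 2

The normalized weight $v(\kappa)=w(\kappa)/\min\{1,\kappa/\kappa^\star\}$ has partial sums
$$S_k(v(\kappa))=\begin{cases}\min\{k\kappa^\star/\kappa,\ \kappa^\star\},&\kappa\le\kappa^\star,\\ \min\{k,\kappa\},&\kappa\ge\kappa^\star.\end{cases}$$
As $\kappa$ moves away from $\kappa^\star$ in either direction, no partial sum decreases, and either $S_1$ or $S_n$ strictly increases. Let $u$ and $v$ be the normalized weights before and after such a move. Then $u\ne v$, and since $u^{q-1}\in K$, (1) gives $(v-u)^\top u^{q-1}\ge0$.

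By Lemma 2 and (2), the move strictly increases $f_{n,p}$. The minimum is $\|w(\kappa^\star)\|_q=F_p$. □

### Proof of Proposition 3

Lemma 1 gives (4) and its tightness. We have $\gamma_s(\lambda)=\lambda s^{-1/p}+(1-\lambda)s^{1/q}$. This is nonincreasing in $s$ for $p=1$ and nondecreasing for $p=\infty$, which settles those two cases.

For $1<p<\infty$ we argue as in [4]. The derivative in $s$ has the sign of $(p-1)(1-\lambda)s-\lambda$. Hence
$$s\mapsto\gamma_s(\lambda)\ \text{ strictly decreases up to }\ s_0:=\frac{\lambda}{(p-1)(1-\lambda)}\in[0,\infty]\ \text{ and strictly increases after it.} \tag{6}$$
The three lines of (5) are the cases $s_0<1$, $1\le s_0<n$ and $s_0\ge n$. □

### Proof of Proposition 4

The upper bound in (4) is convex in $\lambda$, and $g_{n,p}$ is positive and concave. So their ratio has convex sublevel sets.

To see that one of the cases occurs, take the least $k\in\{1,\dots,n-1\}$ with $\mu_{k+1}\le\hat\lambda_k$. It exists because $\mu_n=0$. If $\hat\lambda_k\le\mu_k$, Case 2 holds. Otherwise $k\ge2$ because $\mu_1=1$, and minimality gives $\hat\lambda_{k-1}<\mu_k<\hat\lambda_k$, which is Case 1.

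Now assume either case. The partial sums of the normalized weight $v(\lambda)$ lie on the line
$$T_\lambda(s):=\frac{1+(1-\lambda)(s-1)}{g_{n,p}(\lambda)},$$
and $T_\lambda(j)\ge j^{1/p}$ for $j=1,\dots,n$ by (2). The identity
$$\gamma_{j+1}(\lambda)-\gamma_j(\lambda)=\frac{a_j(\hat\lambda_j-\lambda)}{\{j(j+1)\}^{1/p}}$$
shows that, at $\lambda^\star$, we have $\gamma_{k-1}\ge\gamma_k\le\gamma_{k+1}$ in Case 1 and $\gamma_k=\gamma_{k+1}$ in Case 2. By (6), the minimum defining $g_{n,p}(\lambda^\star)$ is attained at $j=k$ in Case 1, and at both $j=k$ and $j=k+1$ in Case 2. At these indices,
$$T_{\lambda^\star}(j)=j^{1/p}\le T_\lambda(j)\qquad\text{for every }\lambda\in[0,1].$$

Put $\tau:=(1-\lambda^\star)^{q-1}$, $z:=(1,\tau,\dots,\tau)$ and $\sigma:=1+(n-1)\tau$. Since $(p-1)(q-1)=1$, the definition of $\mu_k$ gives $\sigma=k$ in Case 1 and $\sigma\in[k,k+1]$ in Case 2. The functions $T_\lambda$ are affine, so in both cases
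$$v(\lambda)^\top z=T_\lambda(\sigma)\ge T_{\lambda^\star}(\sigma)=v(\lambda^\star)^\top z .$$
The vector $z$ is a positive multiple of $v(\lambda^\star)^{q-1}$, and $v(\lambda)\ne v(\lambda^\star)$ for $\lambda\ne\lambda^\star$. Lemma 2 and (2) therefore give $h_{n,p}(\lambda)>h_{n,p}(\lambda^\star)$ for all $\lambda\ne\lambda^\star$.

It remains to read off the values. In Case 1, equality in Hölder's inequality gives $\|v(\lambda^\star)\|_q=v(\lambda^\star)^\top z/\|z\|_p=k^{1/p}/\|z\|_p$, with $\tau=\frac{k-1}{n-1}$. In Case 2, $T_{\lambda^\star}$ is the line $a_k+b_k(s-1)$, so $v(\lambda^\star)=(a_k,b_k,\dots,b_k)$. □

*This completes the proof of the main result of [4]. The remaining proof concerns only Q.2.*

### Proof of Proposition 5

Put $\kappa:=n^{1/p}$, $r:=n^{1/q}$ and $D:=(n-1)(1-p^{1-q})>0$. Note that $\kappa r=n$ and $r^{q/p}=\kappa$.

We first bound $H_p$ from above. Let $b:=r^{-1/q}/p$ and $a:=r^{1/p}/q+b$. (For $p=2$, the ratio $a/b=\sqrt n+1$ is the one found by Rhodes [8], as reported in [3].) The weighted AM–GM inequality gives $k^{1/p}\le a+b(k-1)$ for all $k\geq1$. Hence $g_{n,p}(1-b/a)\ge1/a$, and so $H_p^q\le a^q+(n-1)b^q$. Convexity of $t^q$ gives $a^q\le\kappa/q+1/(pr)$. Since $\kappa/q=\kappa-n/(pr)$, we obtain
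$$H_p^q\le\kappa-\frac{D}{pr}. \tag{7}$$

Next, Young's inequality gives $\theta-\theta^q\le q^{1-p}/p$ for $\theta\ge0$. Applying it to the fractional part of $\kappa$, and then exchanging $p$ and $q$, we obtain
$$F_p^q\ge\kappa-\frac{q^{1-p}}p,\qquad F_q^p\ge r-\frac{p^{1-q}}q>0. \tag{8}$$
By (7) and (8), $H_p<F_p$ whenever $D>rq^{1-p}$.

[*Part (b)*] For fixed $p$, the quantity $D$ grows linearly in $n$, whereas $r=o(n)$. So $D>rq^{1-p}$ for large $n$.

[*Part (a)*] Let $p\le2$, so that $q\ge2$. Taylor's formula at $1$ gives
$$p^q\ge1+q(p-1)+\tfrac12q(q-1)(p-1)^2=1+\tfrac32p .$$
Thus $p^{q-1}\ge\frac32+\frac1p\ge2$, and $D\ge(n-1)/2$. The function $(1+1/t)^{t+1}$ is decreasing on $t>0$, so taking $t=p-1\le1$ gives $q^p\ge4$. For $n\ge3$ it follows that
$$rq^{1-p}=(n/q^p)^{1/q}\le(n/4)^{1/q}<(n-1)/2\le D .$$
Hence $H_p<F_p$.

Since $q/p\ge1$, Bernoulli's inequality and (8) give
$$F_q^q\ge\kappa\Big(1-\frac{p^{1-q}}{qr}\Big)^{q/p}\ge\kappa-\frac{\kappa p^{1-q}}{pr}.$$
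By (7), $H_p<F_q$ will follow from $Dp^{q-1}>\kappa$. Indeed,
$$Dp^{q-1}=(n-1)(p^{q-1}-1)\ge(n-1)\Big(\frac12+\frac1p\Big)\ge1+\frac{n-1}p>n^{1/p}.$$
The second assertion of (a) is symmetric in $p$ and $q$, so it follows from the first.

[*Part (c)*] Fix $n\ge3$ and let $p\to\infty$. Now write $a:=a_{n-1}$, $b:=b_{n-1}$ and $\theta:=n^{1/p}-1$. Then
$$p\theta\to\ln n,\qquad pb\to\ln\frac n{n-1},\qquad a\to1.$$
For large $p$ we thus have $\theta<1$ and $b/a\ge(\frac{n-2}{n-1})^{p-1}$. The latter inequality is Case 2 with $k=n-1$. Hence $F_p^q=1+\theta^q$ and $H_p^q=a^q+(n-1)b^q$.

We have $a+(n-1)b=1+\theta$, and $a\ge1$ by (2). Therefore
$$H_p^q-F_p^q\ge\theta(1-\theta^{q-1})-(n-1)b(1-b^{q-1}).$$
Since $q-1=1/(p-1)$, both $1-\theta^{q-1}$ and $1-b^{q-1}$ are asymptotic to $(\ln p)/p$. The right-hand side, multiplied by $p^2/\ln p$, thus tends to
$$\ln n-(n-1)\ln\frac n{n-1}>\ln n-1>0.\qquad\square$$

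## References

1. Barni, M., Buti, F., Bartolini, F., Cappellini, V.: A quasi-Euclidean norm to speed up vector median filtering. IEEE Trans. Image Process. **9**, 1704–1709 (2000)
2. Bertsimas, D., Pachamanova, D., Sim, M.: Robust linear optimization under general norms. Oper. Res. Lett. **32**, 510–516 (2004)
3. Celebi, M.E., Celiker, F., Kingravi, H.A.: On Euclidean norm approximations. arXiv:1008.4870 (2010)
4. Gotoh, J., Uryasev, S.: Two pairs of families of polyhedral norms versus $\ell_p$-norms: proximity and applications in optimization. Math. Program., Ser. A (2015). DOI 10.1007/s10107-015-0899-9
5. Heinig, H., Maligranda, L.: Weighted inequalities for monotone and concave functions. Studia Math. **116**, 133–165 (1995)
6. Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer, New York (2011)
7. Pavlikov, K., Uryasev, S.: CVaR norm and applications in optimization. Optim. Lett. **8** (2014)
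8. Rhodes, F.: On the metrics of Chaudhuri, Murthy and Chaudhuri. Pattern Recognit. **28**, 745–752 (1995)
9. Zeng, X., Figueiredo, M.A.T.: The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms. arXiv:1409.4271 (2014)
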